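# The Price of Beating Factor 3: SETH Lower Bounds for Euclidean Fair k-Supplier and a Planar Barrier for Group-Oblivious Fair k-Center

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair clustering, the candidate centers form $m$ groups, and at most $k_\ell$ centers may come from group $\ell$. A recent algorithm lowers the approximation ratio for Euclidean fair k-center from 3 to $1+\sqrt3$ when $m$ is fixed. It picks representatives without looking at the groups and then solves a fair k-supplier instance, which can be done in time $n^{m+O(1)}$. We prove two limits on this approach.

First, under the Strong Exponential Time Hypothesis (SETH), no algorithm for fair k-supplier with $m\ge4$ groups achieves a ratio below 3 in time $O(n^{m-2-\epsilon})$, even on a line. The exponent is therefore optimal up to an additive constant. If $v\ge1$ extra centers are allowed and $m\ge2v+5$, the exponent is still at least $m-2v-3$.

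Second, for fair k-center itself, we show that regular polygons defeat relaxations chosen without looking at the groups. For every ratio below 3, exponentially many matroids are needed to express such a relaxation. Any such relaxation that treats distant polygons separately is NP-hard to solve when $m$ is unbounded. At ratio 3, one matroid suffices. This second result concerns a class of algorithms and is not an inapproximability theorem.

## 1 Introduction

Clustering is often used to summarize a dataset by a few of its members. When the data describe people, quotas on the summary prevent one demographic group from dominating it (Kleindessner et al., 2019). Crossing a few attributes already produces dozens of groups, so it matters how the cost of an algorithm grows with their number $m$.

We consider the fair k-center problem (FkC) and its supplier version, in which the candidate centers need not be covered. Both have polynomial-time 3-approximations for every $m$ (Chen et al., 2016; Jones et al., 2020; Gadekar et al., 2025). Anonymous (2026) recently obtained the ratio $1+\sqrt3\approx2.732$ in Euclidean space for fixed $m$. That algorithm computes a set of representatives from the geometry alone. It then solves a supplier problem, called OF-k-SUP, by generalized exact matching. The better ratio comes with a running time whose exponent grows with $m$.

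There are three natural ways to try to remove this cost: solve the supplier problem faster, allow a few extra centers, or replace the representatives by a better geometric relaxation. We give a lower bound for each. The bounds hold for every ratio below 3.

**Related work.** In general metrics, the ratio 3 for FkC is optimal even with two groups (Chuzhoy et al., 2005; Thejaswi, 2026). Euclidean k-supplier has a $(1+\sqrt3)$-approximation (Nagarajan et al., 2020) and is NP-hard to approximate below $\sqrt7$ (Feder & Greene, 1988). Lin et al. (2026) beat 3 for Euclidean FkC in time exponential in $k$. Chen et al. (2016) show that FkC on a line is NP-hard to approximate below 2 when $m$ is unbounded.

The closest result is due to Lee et al. (2021). They prove that the Euclidean supplier problem under a partition matroid is NP-hard to approximate below 3. Their reduction uses one group per clause, so it leaves open a running time such as $2^m\,\mathrm{poly}(n)$. We borrow their alternating gadget and their counting argument. Our source of hardness is the Subset Sum lower bound of Abboud et al. (2022), who also apply it to path problems with several budgets.

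We prove the following.

- **The exponent must grow like $m$.** Under SETH, for each $m\ge4$, no $O(n^{m-2-\epsilon})$-time algorithm approximates OF-k-SUP within a ratio below 3, even on a line (Thm. 1). In particular, time $f(m)\,\mathrm{poly}(n)$ is impossible. A similar bound holds for the covering step of the FkC algorithm on planar inputs (Cor. 1).
- **A few extra centers do not remove this cost.** With $v\ge1$ extra centers and $m\ge2v+5$, the exponent is at least $m-2v-3$ under SETH (Thm. 1). The proof uses $2v+1$ groups as check coordinates, as in an error-detecting code.
- **Group-oblivious relaxations of FkC stop at 3, even in the plane.** Below ratio 3 they need $2^{\Omega(n)}$ matroids (Thm. 2). If they treat distant parts of the input separately, they are NP-hard to solve for unbounded $m$ (Thm. 3). For the ratio $1+\sqrt3$, the example consists of regular 13-gons.

The first two results apply to all algorithms for the supplier problem. For FkC, we do not exclude an efficient algorithm that beats 3 by a different method.

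## 2 Preliminaries

Let $d$ be the Euclidean distance, and write $d(X,C)=\max_{x\in X}\min_{c\in C}d(x,c)$. The set $C$ *covers* $X$ within radius $r$ if $d(X,C)\le r$.

An instance of OF-k-SUP has a set $\Lambda$ of clients, disjoint groups $P_1,\dots,P_m$ of suppliers, and integer quotas $k_\ell\ge0$. We use only the case in which clients cannot be centers, which is the case $\tau=0$ of Anonymous (2026). The *excess* of a set $C$ of suppliers is
$$\sum_{\ell=1}^m\max\{0,\ |C\cap P_\ell|-k_\ell\},$$
and $C$ is *fair* if its excess is zero. The optimum $r^*$ is the minimum of $d(\Lambda,C)$ over fair sets. In FkC, a single set $S$ serves as both the clients and the suppliers. The number of points is $n$.

An *$(\alpha,v)$-approximation* returns a set $C$ with excess at most $v$ and $d(\Lambda,C)\le\alpha r^*$. It may be randomized, with success probability $2/3$.

**Definition 1.** A set $\Gamma\subseteq X$ is a *$\lambda$-independent center set* of $X$ if its points are pairwise more than $\lambda$ apart and it covers $X$ within radius $\lambda$. We write $\sigma(X,\lambda)$ for any such set.

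The following upper bound is our benchmark. The algorithm is that of Anonymous (2026), and we only record its exponent.

**Proposition 1.** *For fixed $m$, Euclidean OF-k-SUP has a $(1+\sqrt3,0)$-approximation that, given the distances, runs in time $n^{m+O(1)}$. The constant in the exponent is absolute.*

*Proof.* Guess $r^*$, scale it to 1, and take $\Gamma=\sigma(\Lambda,\sqrt3)$. Each supplier is within distance 1 of at most two points of $\Gamma$ (Nagarajan et al., 2020). Covering $\Gamma$ fairly within radius 1 is therefore a perfect matching problem with $m$ color budgets on at most $2n$ vertices (Anonymous, 2026, Sec. 3.2).

In the Tutte matrix, give each edge a random coefficient, and multiply it by a variable $x_\ell$ if the edge has color $\ell$. With high probability, the Pfaffian has a monomial within the budgets exactly when a feasible matching exists (cf. Mulmuley et al., 1987). It can be interpolated from $(n+1)^m$ evaluations. Guessing $r^*$ and extracting the matching cost a further polynomial factor. □

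We assume SETH for randomized algorithms. In Subset Sum, we are given $N$ positive integers and a target $T$, and we ask whether some subset sums to $T$.

**Lemma 1** (Abboud et al., 2022)**.** *Under SETH, for every $\epsilon>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\epsilon}2^{\delta N})$. In particular, it cannot be solved in time $T^{1-\epsilon}N^{O(1)}$.*

## 3 A Running-Time Lower Bound for OF-k-SUP

In this section, we encode each Subset Sum item as a lattice walk and each walk as a chain of points on a line. A fair solution must take or leave each walk as a whole, whereas extra centers allow it to take parts of walks. We first give the geometric reduction, and then design walks for which taking parts does not help.

### 3.1 From Lattice Walks to Points on a Line

A *walk* in $\mathbb Z^D$ is a nonempty sequence of steps from $\{\pm e_1,\dots,\pm e_D\}$. Its *displacement* is the sum of its steps. A *marking* of a family of walks labels every step 0 or 1, and its *value* is the sum of the steps labelled 1. A *switch* is a pair of consecutive steps of one walk that have different labels.

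**Lemma 2.** *Given walks in $\mathbb Z^D$, a vector $z\in\mathbb Z^D$ and an integer $t\ge0$, one can construct an OF-k-SUP instance with $D+2$ groups on the integer line, or correctly report that no $t$ of the walks have total displacement $z$. The number of points is linear in the number of steps, the construction takes near-linear time, and:*

*(1) If some $t$ of the walks have total displacement $z$, then $r^*=1$.*

*(2) If a set $C$ has excess at most $v$ and $d(\Lambda,C)<3$, then some marking has at most $2v$ switches and a value $z'$ with $\|z'-z\|_\infty\le3v$.*

*Proof.* For a walk with $w$ steps, create the following chain:

- suppliers $f_s$ at positions $4s$, for $0\le s\le w+1$;
- suppliers $g_s$ at positions $4s+2$, for $0\le s\le w$;
- clients at the odd positions $1,3,\dots,4w+3$.

Translate the chains so that consecutive chains are at distance 3. Every client has one $f$-supplier and one $g$-supplier at distance 1, and all other suppliers are at distance at least 3.

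Put the end suppliers $f_0$ and $f_{w+1}$ in $P_{D+2}$, and put $g_0$ in $P_{D+1}$. If step $s$ is $+e_j$, put $f_s$ in $P_j$ and $g_s$ in $P_{D+1}$. If it is $-e_j$, put $g_s$ in $P_j$ and $f_s$ in $P_{D+1}$.

Let $A_j$ be the total number of steps equal to $-e_j$. Set $k_j=A_j+z_j$ for $j\le D$ and $k_{D+2}=2t$. Define $k_{D+1}$ by
$$2\sum_{j\le D+1}k_j+k_{D+2}=|\Lambda|. \tag{1}$$
It is an integer because $|\Lambda|$ is even.

For claim (1), open all $f$-suppliers on the $t$ chosen chains and all $g$-suppliers on the others. Opening the $g$-suppliers everywhere would use $A_j$ centers of $P_j$. Changing one chain to its $f$-suppliers adds the $j$th coordinate of its displacement to this count. So we use exactly $k_j$ centers of $P_j$ for $j\le D$, and exactly $2t$ end suppliers.

Every client is adjacent to exactly one center. End suppliers are adjacent to one client and all other suppliers to two, so Eq. (1) shows that we use exactly $k_{D+1}$ centers of $P_{D+1}$. Hence $r^*=1$. This also shows that if some quota is negative, we may report that no such $t$ walks exist.

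For claim (2), let $x_j=|C\cap P_j|-k_j$. Every client is adjacent to one or two centers of $C$. Call it *double* in the second case. Counting adjacent pairs and using Eq. (1), the number of double clients is
$$2\sum_{j\le D+1}x_j+x_{D+2}.$$
The positive parts of the $x_j$ sum to at most $v$, so there are at most $2v$ double clients. The displayed quantity is also nonnegative, which gives $x_j\ge-v$ for $j\le D$. Thus $|x_j|\le v$ for these $j$.

Label step $s$ with 1 exactly when $f_s\in C$. If steps $s$ and $s+1$ form a switch, then exactly one of $f_s,f_{s+1}$ is open. This forces $g_s\in C$, so a client adjacent to $g_s$ is double. Different switches give different double clients, so there are at most $2v$ switches.

For each step $s$, at least one of $f_s,g_s$ is open, and both are open only if the client between them is double. Hence $|C\cap P_j|=A_j+z'_j+y_j$ for some $0\le y_j\le2v$. It follows that $|z'_j-z_j|=|x_j-y_j|\le3v$. □

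### 3.2 Walks That Tolerate Extra Centers

A few switches can select a fraction of a walk's displacement, as in necklace splitting (Alon, 1987). To detect this, we divide each walk into straight legs and attach check coordinates to the legs. The check coordinates sum to zero along a whole walk.

Throughout this subsection, $v\ge1$ and $p$ are constants, $h=2v$, and the exponents in $N^{O(1)}$ may depend on them.

Each of $N$ walks will have $h+1$ legs. Consider a real vector $\theta=(\theta_{i,r})$ indexed by walks $i\in[N]$ and legs $r\in\{0,\dots,h\}$. Let $\Delta\theta\in\mathbb R^{Nh}$ list the differences $\theta_{i,r}-\theta_{i,r-1}$. Call $\theta$ *admissible* if at most $h$ of its entries lie outside $\{0,1\}$ and it is nonconstant on at most $h$ walks.

**Lemma 3.** *In time $N^{O(1)}$, one can compute a positive integer $\kappa=N^{O(1)}$ and an integer matrix $H$ with $h+1$ rows and entries of magnitude $N^{O(1)}$, such that every admissible $\theta$ satisfies*
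$$\|\Delta\theta\|_\infty\le\kappa\,\|H\Delta\theta\|_\infty .$$

*Proof.* Setting $\theta$ to zero on the walks where it is constant does not change $\Delta\theta$. The result is a 0/1 vector supported on at most $h$ walks, plus a linear combination of at most $h$ unit vectors. Therefore $\Delta\theta$ lies in one of $W=N^{O(1)}$ subspaces that we can list. Each is spanned by at most $h+1$ vectors with entries in $\{0,\pm1\}$.

We choose the rows of $H$ one at a time. For each listed subspace $V$ on which the rows chosen so far have a nonzero common kernel, pick a nonzero vector $w_V$ in that kernel. Then choose the next row in $\{0,\dots,W\}^{Nh}$ so that it is orthogonal to no $w_V$. To do so, fix its entries from left to right. Each $w_V$ forbids at most one value, at the position of its last nonzero entry, so a value is always available.

Every new row lowers the dimension of every nonzero kernel. After $h+1$ rows, $H$ is injective on each listed subspace.

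For a nonzero listed subspace, let $B$ be a basis matrix with at most $h+1$ columns and entries in $\{0,\pm1\}$. Then $HB$ is an integer matrix of full column rank, with entries of magnitude at most $NhW$. It has a nonsingular square submatrix using all its columns, whose determinant has magnitude at least 1. Cramer's rule gives, for every vector $c$,
$$\|Bc\|_\infty\le(h+1)\|c\|_\infty\le(h+1)^2\,h!\,(NhW)^h\,\|HBc\|_\infty .$$
Take $\kappa$ to be the last coefficient. □

For $y\in\mathbb Z^D$, define the *leg* with displacement $y$ as follows. For each $j$, schedule $|y_j|$ steps $\mathrm{sign}(y_j)e_j$ at the times $1/|y_j|,2/|y_j|,\dots,1$. Sort all these steps by time, and append $e_1,-e_1,\dots,e_D,-e_D$.

A prefix that ends with a step scheduled at time $\tau$ contains between $\tau|y_j|-1$ and $\tau|y_j|$ steps in coordinate $j$. A prefix that ends with an appended step has sum $y$ or $y+e_j$ for some $j$. So every prefix sum is within $\ell_\infty$-distance 1 of a real multiple of $y$.

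**Lemma 4.** *Let $u_1,\dots,u_N\in\{0,\dots,Q\}^p$, where $Q\ge1$, and let $D=p+2v+1$ and $G=20v$. One can construct walks in $\mathbb Z^D$ with displacements $(Gu_i,0)$ and with $QN^{O(1)}$ steps in total, such that the following holds for every $b\in\mathbb Z^p$. If a marking has at most $2v$ switches and its value is within $\ell_\infty$-distance $3v$ of $(Gb,0)$, then some subset of the $u_i$ sums to $b$.*

*Proof.* Take $H$ and $\kappa$ from Lem. 3, and let $L=20vh\kappa NQ$. Let $c_{i,r}$ be column $(i,r)$ of the matrix $H\Delta$. Walk $i$ is the concatenation of legs with displacements
$$y_{i,0}=(Gu_i,\ Lc_{i,0}),\qquad y_{i,r}=(0,\ Lc_{i,r})\quad(1\le r\le h).$$
Since $\Delta$ vanishes on the indicator vector of a walk, $\sum_r c_{i,r}=0$. The displacements and the number of steps are therefore as claimed.

Consider a marking as in the statement. Suppose leg $(i,r)$ has $s$ switches in its interior. The sum of its marked steps is $0$ or $y_{i,r}$, plus a signed sum of $s$ prefix sums. It is therefore within distance $s$ of $\theta_{i,r}y_{i,r}$ for some real $\theta_{i,r}$. When $s=0$, we take $\theta_{i,r}\in\{0,1\}$ to be the common label of the leg.

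There are at most $h$ switches, so $\theta$ is admissible and
$$\Big\|\sum_{i,r}\theta_{i,r}\,y_{i,r}-(Gb,0)\Big\|_\infty\le 2v+3v=5v. \tag{2}$$
The last $h+1$ coordinates of Eq. (2) give $\|H\Delta\theta\|_\infty\le5v/L$. By Lem. 3, $\|\Delta\theta\|_\infty\le5v\kappa/L$.

Walk $i$ has $h+1$ legs, so one of them has no interior switch. Let $\chi_i\in\{0,1\}$ be its label. Then $|\theta_{i,0}-\chi_i|\le5vh\kappa/L=1/(4NQ)$. The first $p$ coordinates of Eq. (2) now give
$$\Big\|\sum_i\chi_iu_i-b\Big\|_\infty\le\frac{5v}{G}+\frac{NQ}{4NQ}=\frac12 .$$
The vector on the left has integer entries, so it is zero. □

### 3.3 The Lower Bound

**Theorem 1.** *Fix $\alpha<3$, $\epsilon>0$, and integers $m$ and $v\ge0$. Let $p=m-2$ if $v=0$, and $p=m-2v-3$ otherwise, and suppose that $p\ge2$. Under SETH, OF-k-SUP with $m$ groups has no $(\alpha,v)$-approximation running in time $O(n^{p-\epsilon})$, even for integer points on a line.*

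*Proof.* Suppose such an algorithm exists. We may assume $\epsilon\le1/2$. Take a Subset Sum instance, and discard the items larger than $T$. Let $Q=\lceil(T+1)^{1/p}\rceil$, and let $u_i\in\{0,\dots,Q-1\}^p$ list the base-$Q$ digits of item $i$.

A subset sums to $T$ exactly when its digit vectors sum to some $b\in\{0,\dots,N(Q-1)\}^p$ with $\sum_jb_jQ^{j-1}=T$. The earlier entries of $b$ determine $b_j$ modulo $Q$, so there are at most $N^p$ such vectors. We try each of them, together with each subset size $t\in[N]$.

If $v=0$, let walk $i$ be the leg with displacement $u_i$, and let $z=b$. If $v\ge1$, use the walks of Lem. 4, and let $z=(Gb,0)$. In both cases, Lem. 2 either discards the pair $(b,t)$ or yields an instance with $m$ groups and $QN^{O(1)}$ points. Run the algorithm on every instance. Accept if some output has excess at most $v$ and radius less than 3.

If Subset Sum has a solution, then one of the instances has $r^*=1$ by Lem. 2(1), and we accept with probability at least $2/3$. Conversely, if we accept, Lem. 2(2) provides a marking. For $v=0$, it has no switches and has value $b$, so it selects a subset that sums to $T$. For $v\ge1$, Lem. 4 gives such a subset.

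The total time is $Q^{p-\epsilon}N^{O(1)}=T^{1-\epsilon/p}N^{O(1)}$, contradicting Lem. 1. □

The supplier instances that arise from FkC are special, because the optimum also covers their suppliers. The covering step of Anonymous (2026) remains hard on them.

**Corollary 1.** *Fix $m\ge6$ and $\epsilon>0$. Under SETH, the following task cannot be solved in time $O(n^{m-4-\epsilon})$: given a planar FkC instance with $m$ groups and $r^*=1$, and a set $\Gamma=\sigma(S,\sqrt3)$, find a fair set $C$ with $d(\Gamma,C)<\sqrt2$.*

*Proof.* Place an instance from Thm. 1, with $v=0$ and $m-2$ groups, on the $x$-axis. Make the clients a new group with quota 0. Above each supplier $(x,0)$, add a point $(x,1)$. The added points form a last group, whose quota equals its size.

If the supplier instance has optimum 1, so does the FkC instance. The clients form a $\sqrt3$-independent center set $\Gamma$. The added points are at distance at least $\sqrt2$ from $\Gamma$, so a fair set with $d(\Gamma,C)<\sqrt2$ contains a fair radius-1 solution of the supplier instance. The proof of Thm. 1 now applies, where we stop any run that exceeds the time bound. □

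Covering $\Gamma$ within radius $\sqrt2$ certifies only the ratio $\sqrt2+\sqrt3>3$. So an approximate solution of the covering step does not avoid the bound.

## 4 A Planar Barrier for Group-Oblivious Relaxations of FkC

Cor. 1 takes the representatives as given. In this section, we allow any choice of representatives and, more generally, any requirement on the centers that is derived from the geometry alone.

**Definition 2.** An *$\alpha$-relaxation* of a point set $S$ is a family $\mathcal G$ of subsets of $S$, closed under taking supersets, such that:

1. every set that covers $S$ within radius 1 belongs to $\mathcal G$;
2. every member of $\mathcal G$ covers $S$ within radius $\alpha$.

The definition does not involve the groups. Whenever $r^*=1$, the family has a fair member, and every fair member is an $\alpha$-approximate solution.

For example, if $\Gamma=\sigma(S,\lambda)$, then $\{C:d(\Gamma,C)\le1\}$ is a $(1+\lambda)$-relaxation. Anonymous (2026) uses $\lambda=\sqrt3$. For $\lambda=2$, the unit balls around $\Gamma$ are disjoint, so the family consists of the spanning sets of a partition matroid. Matroid intersection then finds a fair member for any $m$, which is the 3-approximation of Chen et al. (2016).

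### 4.1 The Polygon and Its Matroid Property

Fix $1\le\alpha<3$. Choose $q\ge10$, not divisible by 3, such that $1+2\cos(2\pi/q)>\alpha$. For $\alpha=1+\sqrt3$, we may take $q=13$.

In the regular $q$-gon with unit sides, vertices two apart are at distance $2\cos(\pi/q)>\sqrt3$. Vertices three apart are at distance $1+2\cos(2\pi/q)$. Shrinking and perturbing the polygon slightly gives a set $\Pi$ of rational points, indexed by $\mathbb Z_q$, in which:

- adjacent vertices are at distance at most 1;
- nonadjacent vertices are at distance more than $\sqrt3$;
- vertices at least three apart are at distance more than $\alpha$.

Let $S_t$ consist of $t$ translates $\Pi^1,\dots,\Pi^t$ of $\Pi$, pairwise more than 3 apart. An *arc* is a nonempty set of consecutive vertices of one polygon. A set that covers $S_t$ within radius $\alpha$ meets every arc of five vertices, since it must serve the middle one.

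The *nullity* of a set in a matroid is its size minus its rank.

**Lemma 5.** *Consider a matroid on $\mathbb Z_q$, for any $q\ge10$, in which every arc of five vertices is dependent and every arc $I$ of at most eight vertices has nullity at most $|I|/3$. Then $q$ is divisible by 3.*

*Proof.* The arc $[i,i+4]$ has nullity exactly 1, so it contains a unique circuit $K_i$. Call $i$ a *break* if $K_i\ne K_{i+1}$. If $i$ is a break, then $i+5\in K_{i+1}$, since otherwise $K_{i+1}$ would be a second circuit in $[i,i+4]$.

Suppose that $i$ and some $j\in\{i+1,i+2\}$ are both breaks. Each of the circuits $K_i,K_{i+1},K_{j+1}$ then contains an element outside the earlier ones. Thus the arc $[i,j+5]$ has nullity at least 3. It has at most eight vertices, which is a contradiction.

Suppose next that none of $i,i+1,i+2$ is a break. Then $K_i=K_{i+3}\subseteq\{i+3,i+4\}$. This arc has nullity 0, which is again a contradiction.

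So breaks exist, and consecutive breaks are exactly three apart all around the cycle. □

Call a matroid on $S_t$ *safe* if each of its spanning sets covers $S_t$ within radius $\alpha$.

**Lemma 6.** *For every safe matroid on $S_t$, each polygon has an arc $I$ with $|I|\le8$ such that every spanning set contains more than $|I|/3$ points of $I$.*

*Proof.* The independent sets of the dual matroid are the complements of the spanning sets. The nullity of $I$ in the dual is therefore the minimum of $|C\cap I|$ over spanning sets $C$. By safety, this minimum is positive for every arc of five vertices. Restrict the dual to one polygon. Since 3 does not divide $q$, Lem. 5 gives the required arc. □

### 4.2 Consequences for Relaxations

**Theorem 2.** *Suppose that every set covering $S_t$ within radius 1 spans at least one member of a collection of safe matroids. Then the collection has at least $e^{t/(8q)}=2^{\Omega(n)}$ members. In particular, no $\alpha$-relaxation of $\Pi$ is the family of spanning sets of a matroid.*

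*Proof.* In each polygon, independently choose one of its $8q$ arcs of at most eight vertices, uniformly at random. Let $X$ contain all vertices outside the chosen arcs, together with the third and sixth vertices of each chosen arc, where these exist.

The set $X$ omits no three consecutive vertices, so it covers $S_t$ within radius 1. It contains only $\lfloor|I|/3\rfloor$ points of each chosen arc $I$. By Lem. 6, it spans a given safe matroid with probability at most $(1-1/(8q))^t\le e^{-t/(8q)}$. The union bound proves the first claim, and the case $t=1$ gives the second. □

Lem. 6 also applies when the matroid is chosen after solving the standard linear program. The vector $y\equiv1/3$ satisfies all the radius-1 covering constraints on $S_t$. By Lem. 6, it does not dominate a convex combination of the spanning sets of any safe matroid.

We now turn to relaxations that are not matroids. An $\alpha$-relaxation of $S_t$ is *local* if it has the form $\{C:C\cap\Pi^i\in\mathcal G_i\text{ for all }i\}$, where each $\mathcal G_i$ is an $\alpha$-relaxation of $\Pi^i$. Every relaxation obtained from an independent center set as above is local.

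The next proof follows the principle of Feder (2001) that a failed exchange axiom yields fan-out. The resulting gadget behaves like the three collinear points used by Chen et al. (2016).

**Theorem 3.** *Fix $1\le\alpha<3$ and any polynomial-time procedure that, given $S_t$, lists the families $\mathcal G_1,\dots,\mathcal G_t$ of a local $\alpha$-relaxation. Given groups and quotas on $S_t$, with $m$ unbounded, it is NP-hard to decide whether this relaxation has a fair member.*

*Proof.* We first find a gadget in each polygon. Let $\mathcal I$ be the family of complements, in $\Pi^i$, of the members of $\mathcal G_i$. It is nonempty and closed under taking subsets. By Thm. 2 and duality, it is not the family of independent sets of a matroid. So there are $I,J\in\mathcal I$ with $|I|<|J|$ such that no element of $J\setminus I$ can be added to $I$. Choose such a pair with $|I\setminus J|$ minimum.

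The set $I\setminus J$ is nonempty, so pick $a\in I\setminus J$. By minimality, $I-a$ can be augmented twice from $J$. This gives distinct $b,c\in J\setminus I$ with $I-a+b+c\in\mathcal I$, while $I+b$ and $I+c$ are not in $\mathcal I$.

Let $Z=I-a$ and $F=\Pi^i\setminus(Z\cup\{a,b,c\})$. Taking complements gives
$$F+a\in\mathcal G_i,\qquad F+b+c\in\mathcal G_i,\qquad F+b\notin\mathcal G_i,\qquad F+c\notin\mathcal G_i .$$
Thus every member of $\mathcal G_i$ that avoids $Z$ contains $a$ or contains both $b$ and $c$. Since $q$ is constant, we can find $Z,F,a,b,c$ by exhaustive search.

We reduce from 3-dimensional matching (Karp, 1972). The input consists of three disjoint sets $U_1,U_2,U_3$ of equal size and $t$ triples in $U_1\times U_2\times U_3$. We may assume that every element lies in some triple. Assign one polygon to each triple $e$, and write $a_e,b_e,c_e$ for its three special vertices. Form the following groups:

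- for $x\in U_1$, the group $\{a_e:x\in e\}$, with quota one less than its size;
- for $x\in U_2$, the group $\{b_e:x\in e\}$, with quota 1;
- for $x\in U_3$, the group $\{c_e:x\in e\}$, with quota 1;
- the union of the sets $Z$, with quota 0;
- the union of the sets $F$, with quota equal to its size.

Given a perfect matching, take $F+b_e+c_e$ for its triples and $F+a_e$ for all other triples. The union is a fair member of the relaxation.

Conversely, consider a fair member. For each $x\in U_1$, it omits $a_e$ for some triple $e\ni x$, and so it contains $b_e$ and $c_e$. Select one such triple for each $x$. The unit quotas make the selected triples disjoint, so they form a perfect matching. □

Thm. 3 concerns algorithms that solve their relaxation on all inputs. For $\sqrt3$-independent center sets, the hardness also holds under the promise that $r^*\le1$.

**Corollary 2.** *Fix any polynomial-time rule that chooses $\Gamma=\sigma(S_t,\sqrt3)$ without seeing the groups. With $m$ unbounded, it is NP-hard to distinguish instances on $S_t$ with $r^*\le1$ from instances in which no fair set covers $\Gamma$ within radius $\sqrt3$.*

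*Proof.* Consecutive points of $\Gamma$ on a polygon are two or three vertices apart. Since 3 does not divide $q$, some pair is two apart, say the vertices $-1$ and $1$. Let $a=0$, $b=-1$, $c=1$ and $Z=\{-2,2\}$, and let $F$ contain the remaining vertices.

Both $F+a$ and $F+b+c$ cover the polygon within radius 1. A set that avoids $Z$ and covers the vertices $\pm1$ within radius $\sqrt3$ contains $a$ or contains both $b$ and $c$. Now apply the reduction of Thm. 3. □

## 5 Conclusion

Under SETH, the $n^{m+O(1)}$ running time of the matching approach is optimal for Euclidean fair k-supplier, up to an additive constant in the exponent. This holds for every ratio from $1+\sqrt3$ up to, but excluding, 3. Allowing $v$ extra centers lowers the exponent by at most $2v+O(1)$. For fair k-center with many groups, planar polygons make 3 the exact threshold for local, group-oblivious relaxations that can be solved in polynomial time, unless P = NP.

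Our results do not determine the best ratio for fixed $m$, or whether Euclidean fair k-center has a polynomial-time ratio below 3 for all $m$. They show that such an algorithm must use the fact that candidate centers are themselves clients, and that it cannot simply solve a local relaxation fixed before the groups are seen.

## References

Amir Abboud, Karl Bringmann, Danny Hermelin, and Dvir Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

Noga Alon. Splitting necklaces. *Advances in Mathematics*, 63(3):247–253, 1987.

Anonymous. Improved approximation algorithms for Euclidean fair k-center clustering. Submission to ICLR 2027, 2026.

Danny Z. Chen, Jian Li, Hongyu Liang, and Haitao Wang. Matroid and knapsack center problems. *Algorithmica*, 75:27–52, 2016.

Julia Chuzhoy, Sudipto Guha, Eran Halperin, Sanjeev Khanna, Guy Kortsarz, Robert Krauthgamer, and Joseph Naor. Asymmetric k-center is log\* n-hard to approximate. *Journal of the ACM*, 52(4):538–551, 2005.

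Tomás Feder. Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293, 2001.

Tomás Feder and Daniel Greene. Optimal algorithms for approximate clustering. In *STOC*, pp. 434–444, 1988.

Ameet Gadekar, Aristides Gionis, and Suhas Thejaswi. Fair clustering for data summarization: Improved approximation algorithms and complexity insights. In *The Web Conference*, pp. 4458–4469, 2025.

Matthew Jones, Huy Nguyen, and Thy Nguyen. Fair k-centers via maximum matching. In *ICML*, pp. 4940–4949, 2020.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Matthäus Kleindessner, Pranjal Awasthi, and Jamie Morgenstern. Fair k-center clustering for data summarization. In *ICML*, pp. 3448–3457, 2019.

Euiwoong Lee, Viswanath Nagarajan, and Lily Wang. On some variants of Euclidean k-supplier. arXiv:2112.01700, 2021.

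Zeyu Lin, Chaoqi Jia, Longkun Guo, and Chao Chen. Parameterized and streaming algorithms for Euclidean fair k-center clustering. In *IJCAI*, pp. 4545–4553, 2026.

Ketan Mulmuley, Umesh V. Vazirani, and Vijay V. Vazirani. Matching is as easy as matrix inversion. In *STOC*, pp. 345–354, 1987.

Viswanath Nagarajan, Baruch Schieber, and Hadas Shachnai. The Euclidean k-supplier problem. *Mathematics of Operations Research*, 45(1):1–14, 2020.

Suhas Thejaswi. On the hardness of approximation of the fair k-center problem. arXiv:2602.16688, 2026.
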